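# Closed-form soft-argmax on quotients of spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft-argmax on a curved label space averages features of the candidates and decodes a label from the average. On real projective space, the known decoder computes an eigenvector. For poses of objects with polyhedral symmetry, existing projections use iterative or semidefinite optimisation. We ask when an equivariant decoder can be written with arithmetic operations and roots alone. We answer this for every quotient of the unit sphere of $\mathbb R^k$, $\mathbb C^k$ or $\mathbb H^k$ by a nontrivial closed group of scalars: a closed form exists if and only if $k\le4$. Solvability of the group plays no role. Sign symmetry already rules out a closed form on $\mathbb{RP}^4$, whichever polynomial features are averaged. Icosahedral poses can be decoded with one square root and one quartic equation, although nearest-point projection in their standard embedding is not solvable by radicals. We also determine the least algebraic degree of a decoder for real projective spaces, and for all pose spaces except the octahedral and icosahedral ones, for which we give bounds.

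## 1 Introduction

An average of embedded labels is rarely a label. Every soft-argmax on a curved space therefore ends with a decoder that returns to the space. Veronese soft-argmax (VSmax) of El-Zein et al. (2026) averages the projectors $xx^\top$ of candidate lines and decodes a leading eigenvector. Its authors list a closed-form inverse among the ingredients of such a readout, and suggest extending the construction to other quotients by finite groups. Invariant features for these quotients are readily available. Whether the inverse exists is a separate question.

Poses of symmetric objects are the main test case. They form the spaces $SO(3)/\Lambda$, for which Arnold et al. (2018) and Hielscher & Lippert (2021) construct equivariant embeddings. Without symmetry, one decodes by Gram–Schmidt (Zhou et al., 2019), a singular value decomposition (Levinson et al., 2020) or a quaternion eigenvector (Markley et al., 2007). For general $\Lambda$, Hielscher & Lippert report that they cannot give the projection in closed form, and use a gradient method. Palmer et al. (2020) project onto octahedral poses by semidefinite programming. Golovaty et al. (2022) recover a tetrahedron from a tensor that already satisfies the defining constraints.

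Two freedoms make the question harder than solving a given projection problem. The features can be changed, and the decoder need not return the nearest label. An obstruction must survive both freedoms, and a construction may use both. Our contributions are:

- **An obstruction for all features.** For $k\ge5$, no equivariant and consistent soft-argmax on $\mathbb{RP}^{k-1}$ has a closed form. The same holds for the complex and quaternionic quotients (Proposition 1).
- **Closed forms in all remaining cases.** We construct analytic, exactly equivariant decoders for $k\le4$, including tetrahedral, octahedral and icosahedral poses. They can approximate nearest-point projection arbitrarily well without additional roots (Theorem 1(i)–(ii)).
- **Least degrees.** VSmax and the three rotation decoders above have the least possible algebraic degree. So do our cyclic, dihedral and tetrahedral decoders (Theorem 1(iii)).

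## 2 Problem formulation and geometric background

### 2.1 Label spaces and readouts

Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, and let $G$ be $SO(k)$, $U(k)$ or $Sp(k)$ respectively. A closed group $\Gamma\neq\{1\}$ of unit scalars acts on the unit sphere from the right, and $G$ acts from the left on the label space

$$X=S(\mathbb F^k)/\Gamma .$$

This family contains the real, complex and quaternionic projective spaces and the homogeneous lens spaces. Taking $\mathbb F=\mathbb H$ and $k=1$ gives every *pose space* $SO(3)/\Lambda$. The proper closed subgroups $\Lambda$ are $SO(2)$, $O(2)$, the cyclic groups $\mathsf C_n$, the dihedral groups $\mathsf D_n$, and the tetrahedral, octahedral and icosahedral groups $\mathsf T$, $\mathsf O$, $\mathsf I$.

A *feature map* is an equivariant embedding $\phi:X\to V$ into a finite-dimensional orthogonal representation of $G$. We identify $X$ with its image, the orbit of a point $v_0$, and measure distances in $V$. A heatmap $P$ places probabilities $p_i$ on finitely many labels $x_i$. Its soft-argmax is

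$$\mathcal R(P)=\mathcal D(\hat v),\qquad \hat v=\sum_i p_i\,\phi(x_i). \tag{1}$$

The output is a point of $X\subset V$, such as the projector of a line. No representative on the sphere is selected.

The readout is *equivariant* if $\mathcal R(gP)=g\mathcal R(P)$. Following El-Zein et al., it is *concentration-consistent* if $\mathcal R(P)$ is defined and tends to $x^\star$ whenever $\bar d=\sum_ip_i\|x_i-x^\star\|$ tends to zero.

### 2.2 Requirements and limitations of closed forms

**Definition 1 (Closed form).** A map has a *closed form* if it is computed by a finite decision tree using constants, arithmetic operations, complex conjugation, $n$-th roots and sign tests.

**Definition 2 (Decoder and degree).** A *decoder* is an equivariant real-analytic map $\mathcal D:\mathcal U\to X$ that is the identity on $X$, where $\mathcal U\subset V$ is a connected invariant neighbourhood of $X$. Its *degree* is the degree of the field generated by its coordinates over the field $\mathbb R(V)$ of rational functions.

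Normalising a vector has degree 2. VSmax on $\mathbb{RP}^{k-1}$ solves a characteristic equation of degree $k$, so it has a closed form for $k\le4$. Beyond that range, neither richer features nor a discontinuous rule can help (proof in Appendix A.2).

**Proposition 1 (No closed form for $k\geq5$).** *Let $k\ge5$, and let $\phi$ be any finite list of $\Gamma$-invariant polynomial features. No readout of the form (1) with $\mathcal D$ in closed form is both equivariant and concentration-consistent. This holds whether $\mathcal D$ returns a unit representative or its image under a feature map.*

Equivariance is essential here. Selecting the column of $\sum_ip_ix_ix_i^\top$ with the largest diagonal entry is a consistent closed form on every $\mathbb{RP}^{k-1}$, but it depends on the coordinate axes.

The usual decoder can also fail at $k=1$. Let $\mathcal H_l$ be the space of harmonic polynomials of degree $l$ on $\mathbb R^3$. The icosahedral pose space is the orbit of the $\mathsf I$-invariant harmonic in $\mathcal H_6$.

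**Proposition 2 (Nearest-point projection is not solvable).** *The nearest-point projection from $\mathcal H_6$ onto $SO(3)/\mathsf I$ has no closed form on any neighbourhood of the orbit.*

The next section constructs a different decoder that does.

## 3 Closed-form decoders

We describe the constructions for pose spaces. Appendix A.3 verifies them and extends them to $k\le4$.

### 3.1 Moving subspaces without eigenvectors

Any tensor fixed by $\Lambda$ is the value at $v_0$ of a *covariant*, meaning an equivariant polynomial function of $v$ (Lemma 1). Suppose that $\mathcal H_a\cong\mathcal H_b\oplus W_0$ as representations of $\Lambda$. The projection onto $\mathcal H_b$ extends to a covariant matrix $B(v)$, which is surjective near $X$. Its kernel $W(v)$ has the projector

$$\Pi(v)=\mathrm{Id}-B^\top(BB^\top)^{-1}B. \tag{2}$$

This follows $W_0$ equivariantly using arithmetic alone. An eigenproblem on $\mathcal H_a$ can then be compressed to one of size $\dim W_0$.

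### 3.2 Unordered configurations

For the icosahedral group, $\mathcal H_4\cong\mathcal H_2\oplus W_0$ with $\dim W_0=4$. The space $W_0$ contains five vectors $c_1,\dots,c_5$ that $\mathsf I\cong A_5$ permutes, corresponding to the five cubes in a dodecahedron. Extend $\sum_ic_i^{\otimes3}$ to a covariant and project it into $\mathrm{Sym}^3W(v)$. Sylvester's pentahedral theorem decomposes the result as

$$C(v)=\sum_{i=1}^5\ell_i(v)^{\otimes3}. \tag{3}$$

Finding the individual terms would mean solving a quintic. Their symmetric functions, however, are rational in $v$, because the decomposition is generically unique. One square root then gives every polynomial in the five terms that is invariant under even permutations.

For $\mathsf T$ and $\mathsf O$, the corresponding configuration consists of the four body diagonals of a cube. We obtain it as the intersection of two conics.

### 3.3 Geometric recovery

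Away from $X$, the configuration is slightly irregular. We align it with the regular one through the leading eigenvector of a $4\times4$ matrix, which is VSmax recovery on $\mathbb{RP}^3=SO(3)$. Relabelling the configuration by $\Lambda$ changes this matrix and its eigenvector. It changes neither the characteristic polynomial nor the resulting point of $SO(3)/\Lambda$. Both can therefore be computed from the invariant functions above, and the terms of (3) are never computed individually.

## 4 Theoretical analysis

**Theorem 1 (Closed-form recovery).** *Let $X=S(\mathbb F^k)/\Gamma$ with $\Gamma\ne\{1\}$, and let $\phi$ be any feature map.*

*(i) **Classification.** A closed-form decoder exists if and only if $k\le4$. In particular, every pose space has one.*

*(ii) **Accuracy.** For every decoder there are $r,L>0$ such that, for all $x^\star\in X$,*

$$\|\mathcal R(P)-x^\star\|\le L\,\|\hat v-x^\star\|\le L\,\bar d\qquad\text{whenever }\|\hat v-x^\star\|\le r. \tag{4}$$

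*Moreover, let $k\le4$, let $Z\supset X$ be compact, connected and invariant, and let $\pi:Z\to X$ be a continuous equivariant retraction. Then $\pi$ is a uniform limit on $Z$ of closed-form decoders, all obtained from a single one by precomposition with polynomials.*

*(iii) **Least degree.** The least degree of a decoder does not depend on $\phi$. It equals $k$ for $\mathbb{RP}^{k-1}$ with $k\ge3$. For pose spaces it is as stated in Table 1.*

Table 1: Degrees of the successive equations solved by our decoders, and the least degree of any decoder.

| Symmetry $\Lambda$ | Equations solved | Least degree |
|---|---|---|
| $SO(2)$ | 2 | 2 |
| $O(2)$ | 3 | 3 |
| $\mathsf C_n$, $n\ge1$ | 2, 2 | 4 |
| $\mathsf D_n$, $n\ge3$ odd | 2, 2 | 4 |
| $\mathsf D_n$, $n\ge2$ even | 3, 2 | 6 |
| $\mathsf T$ | 2, 2 | 4 |
| $\mathsf O$ | 4, 4 | between 4 and 16 |
| $\mathsf I$ | 2, 4 | between 2 and 8 |

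Appendices A.3–A.5 prove the three parts. Part (i) locates the obstruction in the permutations of $k$ orthogonal candidates. Symmetry forces a readout to select the axis of the dominant candidate, while the feature average forgets their order. The structure of $\Gamma$ does not enter.

Part (ii) gives concentration-consistency and shows that a squared loss on $\hat v$ controls the decoded error near the target. It applies to nearest-point projection wherever that is unique on $Z$. The map of Proposition 2 is thus a limit of decoders that each use one square root and one quartic, and each return an exact pose.

Part (iii) shows that no choice of features lowers the degree of VSmax. The row $\mathsf C_1$ says the same of Gram–Schmidt, SVD projection and quaternion averaging. Each has degree 4, since the first takes two square roots and the other two reduce to a $4\times4$ eigenproblem.

## 5 Conclusions

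For quotients of spheres by scalars, the existence of a closed-form soft-argmax depends only on $k$. The eigendecomposition in VSmax has the least degree that equivariance allows. For symmetric objects, a closed form is always available once the decoder may differ from nearest-point projection.

**Outlook.** The exact degrees for $\mathsf O$ and $\mathsf I$ remain undetermined. We have not bounded the size of the formulas or the constants in (4), and we make no claim about running time. Our decoders return the pose as an invariant tensor. Extracting one of the sixty rotation matrices that represent an icosahedral pose is a further task, governed by the icosahedral equation of Klein (1884), and is not solvable by radicals.

## A Mathematical foundations and proofs

### A.1 Covariants and restriction

The first lemma is standard in invariant theory.

**Lemma 1 (Covariants).** *Let a compact group act linearly on $V$ and $V'$. If $t_0\in V'$ is fixed by the stabiliser of $v_0\in V$, there is an equivariant polynomial $t:V\to V'$ with $t(v_0)=t_0$.*

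*Proof.* Approximate $gv_0\mapsto gt_0$ uniformly on the orbit by polynomials, and average them over the group. This places $t_0$ in the closure of the set of values at $v_0$ of equivariant polynomials. That set is a linear subspace of $V'$, hence closed. □

In particular, feature maps are polynomial on the sphere, and any two are polynomial functions of each other.

**Lemma 2 (Restriction).** *Let $\psi:\Omega\to V$ be polynomial.*

*(a) Let $\Omega$ be an affine space or its product with $SO(k)$. If a closed form is defined at $\psi(\omega)$ for $\omega$ in a nonempty open set, then on a smaller one its outputs lie in a radical extension of $\mathbb C(\psi)$.*

*(b) Let $\Omega$ be a linear space, $\mathcal D$ a decoder of degree $d$, and $h$ a real polynomial on $V$. There is a nonzero polynomial $p(\omega,t)$, of degree at most $d$ in $t$, with $p\big(\omega,h(\mathcal D(\psi(\omega)))\big)=0$ whenever $\psi(\omega)\in\mathcal U$.*

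*Proof.* (a) All intermediate values are semialgebraic in $\omega$. On a smaller connected open set, one path through the tree is followed and these values are analytic. Adjoin each extracted root together with its complex conjugate. The resulting radical extension contains all the values.

(b) Choose a nonzero relation $p_0(v,h(\mathcal D(v)))=0$ of degree at most $d$ in the second argument. Choose $w$ such that $p_0(\psi(\omega)+\varepsilon w,t)$ is not identically zero. Divide by the largest possible power of $\varepsilon$ and set $\varepsilon=0$. The relation survives because $\mathcal D$ is continuous. □

### A.2 Failure of closed forms

We use Galois groups to exclude closed forms, as Bajaj (1988) did for geometric optimisation. We also use the fact that an equivariant map preserves the symmetries of its input, as in Dym et al. (2024). A superscript $K$ denotes the points fixed by a subgroup $K$.

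*Proof of Proposition 1.* Let $\Omega=SO(k)\times\{p\in\mathbb R^k:\sum_i p_i=1\}$. For positive $p$ near $(1,0,\dots,0)$, let $P(g,p)$ put mass $p_i$ on $ge_i\Gamma$. Write $\mathcal R(P(\mathrm{Id},p))=x\Gamma$. Consistency gives $x_1\ne0$.

Take $\gamma\in\Gamma\setminus\{1\}$ and distinct $i,j>1$. The diagonal matrix with $\gamma$ in positions $i,j$ and ones elsewhere belongs to $G$ and fixes the heatmap. It therefore sends $x$ to $x\gamma'$ for some $\gamma'\in\Gamma$. The first coordinate gives $\gamma'=1$, and then $x_i=x_j=0$. Hence $x\in e_1\mathbb F$.

By equivariance, the prediction for $P(g,p)$ has projector $ge_1e_1^\top g^\top$. This projector is polynomial in the output, by Lemma 1. A closed form would therefore compute $g_{11}^2$ from $\hat v(g,p)$.

The group $A_k$ acts faithfully on the irreducible variety $\Omega$ by permuting columns and weights together, and it fixes $\hat v$. By Lemma 2(a), $g_{11}^2$ lies in a radical extension of $\mathbb C(\Omega)^{A_k}$. But $g_{11}^2$ is not invariant and $A_k$ is simple, so its Galois closure over that field is $\mathbb C(\Omega)$. The Galois group is $A_k$, which is not solvable. □

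*Proof of Proposition 2.* Take the icosahedron whose vertices are the cyclic permutations of $(0,\pm1,\pm(1+\sqrt5)/2)$. Let $v_0$ be the sum of the zonal harmonics of degree 6 at these vertices. With $r^2=x^2+y^2+z^2$, the harmonics

$$(x+iy)^2(33z^4-18z^2r^2+r^4),\qquad (x+iy)^4(11z^2-r^2),\qquad (x+iy)^6$$

sum over the vertices to approximately $-559$, $417$ and $254$. Thus $v_0$ has nonzero components of weights $2$, $4$ and $6$ about the $z$-axis.

Let $K\subset\mathsf I$ be generated by the half-turn about that axis. For $v\in V^K$ near $v_0$, the nearest point is unique and hence fixed by $K$. It is therefore $R_\theta v_0$ for a small rotation $R_\theta$ about the axis. The number $\zeta=e^{2i\theta}$ is a linear function of this output. We have

$$\langle v,R_\theta v_0\rangle=b_0+\operatorname{Re}(b_1\zeta+b_2\zeta^2+b_3\zeta^3),$$

where $(b_0,b_1,b_2,b_3)\in\mathbb R\times\mathbb C^3$ are linear coordinates on $V^K$. Stationarity gives

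$$\sum_{j=1}^3 j\,\big(b_j\zeta^{3+j}-\bar b_j\zeta^{3-j}\big)=0 .$$

The six coefficients are algebraically independent over $\mathbb C$. This sextic specialises to $\zeta^6+a\zeta+b$, whose Galois group over $\mathbb C(a,b)$ is $S_6$. Its own group is therefore $S_6$, and Lemma 2(a) excludes a closed form. □

### A.3 Construction of the decoders

We prove Theorem 1(i). Every decoder gives a consistent readout by continuity, so Proposition 1 settles $k\ge5$.

**Steps.** Start with the ring $\mathcal A_0$ of rational functions on $V$ whose denominators do not vanish on $X$. A *step of degree $d$* adjoins a function that is analytic near $X$ and is a root of a monic polynomial of degree $d$ over the current ring. It then inverts the elements that vanish nowhere on $X$. A decoder reached by steps of degrees $d_1,\dots,d_s$ has degree at most $\prod_j d_j$. We always adjoin the largest real root of a polynomial of degree at most 4, so the formulas of Cardano and Ferrari give a closed form.

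To place functions in $\mathcal A_0$ we use two standard facts. An algebraic function with only one value at a general complex point is rational. A rational function that extends analytically across a point has a reduced denominator that is nonzero there.

**Eigenvectors.** Let $M(v)$ be a symmetric matrix over the current ring that has rank at most $d$ and is a rank-one projector on $X$. Its characteristic polynomial $\chi$ is a power of $t$ times a monic polynomial of degree $d$. One step of degree $d$ gives the simple leading eigenvalue $\lambda$ and its projector

$$\operatorname{adj}(\lambda\,\mathrm{Id}-M)/\chi'(\lambda). \tag{5}$$

Suppose that the space $W_0$ of Section 3.1 contains a $\Lambda$-invariant line. Extend its projector to a covariant $N(v)$ and apply (5) to $\Pi N\Pi$. This *follows the line* equivariantly in one step of degree $\dim W_0$.

**Axial symmetry.** For $SO(2)$, normalise a covariant with value $e_3$. For $O(2)$, apply (5) to a covariant with value $e_3e_3^\top$.

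The group $\mathsf D_n$ is the stabiliser of $s_0=\operatorname{Re}(x+iy)^n$, and $\mathsf C_n$ is the stabiliser of $(e_3,s_0)$. First find the axis as above, with degree 2 for $\mathsf C_n$ and degree 3 for $\mathsf D_n$. The projector onto the plane of weight $n$ about this axis in $\mathcal H_n$ is polynomial in the axis projector, by Lemma 1. Apply it to a covariant with value $s_0$, and rescale the result to length $\|s_0\|$. This step has degree 2 and returns a rotated copy of $s_0$.

For odd $n$ the axis is cheaper. The planes of weights $1,\dots,n-1$ in $\mathcal H_n$ and $\mathcal H_{n-1}$ are isomorphic under $\mathsf D_n$. Both $s_0$ and the zonal harmonic of $\mathcal H_{n-1}$ are invariant. Hence $\mathcal H_n\cong\mathcal H_{n-1}\oplus W_0$, where $W_0$ is spanned by $\operatorname{Im}(x+iy)^n$ and the zonal harmonic of $\mathcal H_n$. Follow the zonal line in one step of degree 2. Then apply a covariant linear map $\mathcal H_n\to\mathbb R^3$ whose value at $v_0$ sends that line to $\mathbb Re_3$ and kills its complement.

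**Alignment.** Let a finite $\Lambda$ permute distinct tensors $t_1,\dots,t_m$, and suppose that only the identity rotation fixes all of them. Let $\tau(v)$ be an unordered $m$-tuple that is equivariant and locally analytic near $X$, with $\tau(v_0)=\{t_i\}$. For $v$ near $gv_0$, label it so that $\tau_i(v)$ is near $gt_i$. This labelling is well defined up to $\Lambda$.

**Lemma 3 (Alignment).** *If the current ring contains all polynomials in $(\tau_1,\dots,\tau_m)$ that are invariant under relabelling by $\Lambda$, then one step of degree 4 gives a decoder.*

*Proof.* Let $\tilde\Lambda\subset Sp(1)$ be the preimage of $\Lambda$. A pair $(g,\gamma)\in Sp(1)\times\tilde\Lambda$ acts on tuples by $(y_i)\mapsto(gy_{\gamma^{-1}(i)})$, and on $\mathbb H=\mathbb R^4$ by $q\mapsto gq\gamma^{-1}$. If it fixes $(t_i)$, then $g=\pm\gamma$, so it fixes the projector onto $1\in\mathbb H$. Lemma 1 gives an equivariant symmetric matrix $M(y)$ with that projector as its value at $(t_i)$.

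Let $\pm q$ be the unit leading eigenvector of $M(\tau(v))$, and set $\mathcal D(v)=qv_0$. Relabelling replaces $q$ by $q\gamma^{-1}$. Thus $\mathcal D$ is well defined, analytic, equivariant and the identity on $X$.

The characteristic polynomial $\chi$ is invariant under relabelling, so adjoining $\lambda$ is a step of degree 4. By Lemma 1, $qv_0=\Phi(qq^\top)$ for a polynomial $\Phi$ invariant under the right action of $\tilde\Lambda$. For an indeterminate $t$, the polynomial

$$\chi'(t)^{\deg\Phi}\;\Phi\big(\operatorname{adj}(t\,\mathrm{Id}-M(y))/\chi'(t)\big)$$

has coefficients that are invariant under relabelling. At $y=\tau(v)$ they lie in the current ring. Setting $t=\lambda$ and dividing by $\chi'(\lambda)^{\deg\Phi}$ gives $\mathcal D$. □

**Icosahedral symmetry.** At rotation angles $0,\pi,2\pi/3,2\pi/5,4\pi/5$, the characters of $\mathcal H_4$ and $\mathcal H_2$ are $(9,1,0,-1,-1)$ and $(5,1,-1,0,0)$. Their difference is the character of the standard four-dimensional representation of $A_5$. This gives $W_0$ and the spanning vectors $c_i$ of Section 3.2, with $\sum_ic_i=0$.

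Put $t_i=c_i^{\otimes3}$. The rotations preserving $\{t_i\}$ form a proper closed subgroup containing $\mathsf I$, hence equal to $\mathsf I$. They act faithfully and by even permutations.

The map $(\ell_i)\mapsto\sum_i\ell_i^{\otimes3}$ from $W_0^5$ to $\mathrm{Sym}^3W_0$ joins two spaces of dimension 20. The annihilator of the image of its differential at $(c_i)$ consists of the cubic forms singular at all five $c_i$. In the basis $c_1,\dots,c_4$, a cubic singular at the first four is $\sum_ia_i\prod_{j\ne i}x_j$. Singularity at $c_5=-(1,1,1,1)$ gives $\sum_{i\ne j}a_i=0$ for every $j$, so $a=0$. The differential is therefore invertible.

Near $v_0$, identify $W(v)$ with $W_0$ by the rational map $\Pi(v)|_{W_0}$. The inverse function theorem gives a locally unique analytic decomposition (3). Local uniqueness makes $\tau(v)=\{\ell_i(v)^{\otimes3}\}$ equivariant and extends it to a neighbourhood of $X$.

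Sylvester's theorem states that a general complex cubic form in four variables is a sum of five cubes of linear forms, and that these cubes are unique up to order (Dolgachev, 2012, §9.4.1). Symmetric polynomials in the five cubes are thus rational functions on $\mathrm{Sym}^3W_0$. They are analytic at $C(v_0)$, so their denominators are nonzero there and we may substitute $C(v)$. Symmetric polynomials in the $\tau_i(v)$ are consequently rational in $v$. Being analytic near $X$, they belong to $\mathcal A_0$.

No rotation induces an odd permutation of the $t_i$. Lemma 1 for $SO(3)\times S_5$ therefore gives a rotation-invariant alternating polynomial $\Delta$ with $\Delta(t_1,\dots,t_5)=1$. Its square is symmetric, so adjoining $\Delta(\tau(v))$ is a step of degree 2. Every $A_5$-invariant polynomial has the form $s_1+s_2/\Delta$ with $s_1,s_2$ symmetric. Lemma 3 completes the decoder, with steps of degrees 2 and 4.

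**Four diagonals.** Let $f_0\in\mathcal H_3$ be $xyz$ scaled to unit norm. For a symmetric tensor $f\in\mathcal H_3$ near its orbit, define

$$\mathcal P(f)=\Big\{A=A^\top:\ \operatorname{tr}A=0,\ \ \sum_{j,l}f_{ijl}A_{jl}=0\ \text{ for } i=1,2,3\Big\}.$$

At $f_0$ the constraints are independent, and $\mathcal P$ is the plane of traceless diagonal matrices. The conics $u^\top Au=0$ with $A\in\mathcal P(f_0)$ meet transversally in the four lines through $(\pm1,\pm1,1)$. For nearby $f$ these lines persist analytically, and Bézout's theorem excludes further intersections. Let $Q_1,\dots,Q_4$ be their projectors. Symmetric polynomials in the $Q_i$ are rational in $f$, with denominators that do not vanish on the orbit.

**Octahedral symmetry.** Under $\mathsf O$, the harmonic $x(5x^2-3r^2)$ and its two cyclic shifts span a copy of $\mathcal H_1$ in $\mathcal H_3$. Its four-dimensional complement contains the invariant line $\mathbb Rf_0$. Following that line gives a projector $ff^\top$ in one step of degree 4.

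A symmetric polynomial in the $Q_i(f)$ is a ratio $p(f)/q(f)$ of forms of equal degree. Writing it as $pq/q^2$ expresses it through $ff^\top$. Only the identity rotation fixes all four diagonals, so Lemma 3 applies. The steps have degrees 4 and 4.

**Tetrahedral symmetry.** Here two square roots suffice. By Lemma 1 we may take $V=\mathcal H_3$ and $v_0=f_0$. The $Q_i(f)$ form a basis of the orthogonal complement of $\mathcal P(f)$ among symmetric matrices, and that complement contains $\mathrm{Id}$. Hence $\mathrm{Id}=\sum_i\alpha_iQ_i$ with each $\alpha_i$ near $3/4$. The weights are rational in the four lines, so symmetric polynomials in the $\alpha_iQ_i$ lie in $\mathcal A_0$.

Write $\alpha_iQ_i=u_iu_i^\top$. At $f_0$, take the four vectors $\frac12(\pm1,\pm1,\pm1)$ with positive product of coordinates, in a fixed order. Near $gf_0$, choose the $u_i$ near their images under $g$. This determines $U=(u_1,\dots,u_4)$ up to an even permutation of columns. Its three rows are orthonormal. As in Naimark's dilation, complete them to a matrix in $SO(4)$ by a row $n^\top$, which is polynomial in $U$.

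Let $L_1,L_2,L_3$ be left multiplication by the imaginary quaternion units on $\mathbb R^4$, and put

$$w_a=UL_an .$$

The $L_an$ form an orthonormal basis of $n^\perp$, on which $U$ is an isometry. Thus $(w_1,w_2,w_3)$ is an exact orthonormal frame. At $f_0$ we have $n=\pm\frac12(1,1,1,1)$, and each $L_an$ is a row of $U$ up to sign. The frame then consists of the coordinate axes.

The twelve skew-symmetric signed permutation matrices of size 4 are the left and right multiplications by $\pm i,\pm j,\pm k$. Conjugation by $SO(4)$ preserves the span of the $L_a$. A signed permutation $\sigma$ with $\det\sigma=1$ therefore permutes the $\pm L_a$, and replacing $U$ by $U\sigma$ permutes the $\pm w_a$. Let $h$ be the cubic $\prod_a(w_a^\top x)$ scaled to unit norm. Then $hh^\top$ is polynomial in $U$ and invariant under all such $\sigma$.

Polynomials invariant under all signed permutations are symmetric polynomials in the $u_iu_i^\top$, so they lie in $\mathcal A_0$. The polynomial $\Delta=\sum_in_if(u_i)$ is multiplied by $\det\sigma$ under a signed permutation, and is a nonzero constant on $X$. As in the icosahedral case, adjoining $\Delta$ is a step of degree 2 and gives $hh^\top$. Both $h$ and $-h$ lie in $X$, so a second step of degree 2 gives the decoder

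$$\mathcal D(f)=hh^\top f\,/\,\|hh^\top f\| .$$

**All quotients with $k\le4$.** Let $\mathbb S$ be the group of unit scalars. Suppose that $\mathbb S/\Gamma$ has a feature map $\phi_1$ and a closed-form decoder $\mathcal D_1$.

Extend $e_1e_1^*$ to a Hermitian covariant $M(v)$. Its $k$ eigenvalues have the polynomial power sums $\operatorname{Re}\operatorname{tr}M^j$, so they are the roots of a monic polynomial $\chi$ of degree $k\le4$ with polynomial coefficients. For the leading root $\lambda$, evaluating $\chi(t)/(t-\lambda)$ at $M$ gives a nonzero multiple of the leading projector. Normalise a nonzero column to obtain a unit leading eigenvector $x$.

Let $G\times\mathbb S$ act by $(g,q)(v,x)=(gv,gxq^{-1})$. Every pair fixing $(\phi(e_1\Gamma),e_1)$ has $q\in\Gamma$. Lemma 1 gives a polynomial $b$ with value $\phi_1(\Gamma)$ at that point and with $b(gv,gxq^{-1})=q\,b(v,x)$. Set

$$\mathcal D(v)=x\cdot\mathcal D_1(b(v,x)).$$

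This does not depend on the choice of $x$, so it is analytic and equivariant. It is the identity on $X$. Its features are polynomial in $x$ and the output of $\mathcal D_1$, again by Lemma 1.

It remains to supply $\mathcal D_1$. For $\mathbb F=\mathbb R$ or $\mathbb C$, the space $\mathbb S/\Gamma$ is a point or a circle, and a circle is decoded by normalisation. For $\mathbb F=\mathbb H$ and $-1\in\Gamma$, it is a pose space. If $-1\notin\Gamma$, then $\Gamma$ is cyclic of odd order. In that case $\mathbb S/\Gamma=S(\mathbb C^2)/\Gamma$ with $\mathbb S$ acting through $SU(2)$, which the complex case covers. This proves Theorem 1(i). □

### A.4 Accuracy

*Proof of Theorem 1(ii).* Choose $r$ so that the closed $r$-neighbourhood of $X$ lies in $\mathcal U$, and let $L$ bound the derivative of $\mathcal D$ there. Since $\mathcal D(x^\star)=x^\star$, integration along the segment from $x^\star$ to $\hat v$ gives the first inequality of (4). The second is the triangle inequality.

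By the Stone–Weierstrass theorem and averaging, there are covariants $\psi_j:V\to V$ converging to $\pi$ uniformly on $Z$. The errors $v_0-\psi_j(v_0)$ tend to zero and lie in the subspace fixed by the stabiliser of $v_0$. Extend a basis of that subspace to covariants. Adding multiples of these, with coefficients tending to zero, makes $\psi_j$ the identity on $X$. If $\mathcal D$ is a closed-form decoder, then $\psi_j(Z)\subset\mathcal U$ for large $j$, and $\mathcal D\circ\psi_j\to\pi$ uniformly on $Z$. □

### A.5 Least degrees

*Proof of Theorem 1(iii).* A change of feature map composes a decoder with polynomials on both sides. Lemma 2(b), applied to a linear combination of output coordinates that is a primitive element, shows that the degree does not increase. The least degree is therefore independent of $\phi$. Equation (5) and Appendix A.3 give the upper bounds. For the lower bounds, let $\mathcal D$ have degree $d$.

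**Isolated fixed points.** Suppose that $X^K$ is finite for a subgroup $K\subset G$. The decoder maps $\mathcal U\cap V^K$ into $X^K$, so it is constant on $V^K$ near each point of $X^K$. Apply Lemma 2(b) with $\Omega=V^K$ and a linear $h$ separating these points. For each $x\in X^K$, the polynomial $p(\cdot,h(x))$ vanishes on an open set, hence identically. It follows that $d\ge|X^K|$.

For $S^2$, rotations about an axis fix two points. For $\mathbb{RP}^{k-1}$ with $k\ge3$, the diagonal matrices in $SO(k)$ fix exactly the $k$ coordinate axes. This includes $SO(3)/O(2)=\mathbb{RP}^2$.

For finite $\Lambda$, let $K$ be the diagonal subgroup of $SO(3)$. It fixes no nonzero vector of $\mathfrak{so}(3)$, so $X^K$ is finite. It contains the following points.

- For $\mathsf D_n$ with $n$ even, it contains $\pm\operatorname{Re}(x+iy)^n$ and their cyclic coordinate shifts, so $d\ge6$.
- For $\mathsf O$, it contains the coordinate frame and its rotations by $\pi/4$ about the three axes, so $d\ge4$.
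- For $\mathsf I$, it contains the icosahedron of Appendix A.2 and its quarter-turn about the $z$-axis, so $d\ge2$.

**Two fixed circles.** Let $\Lambda$ be $\mathsf C_n$ with $n\ge2$, $\mathsf D_n$ with $n$ odd, or $\mathsf T$. Let $K\subset\Lambda$ be cyclic of order $m=n$, $2$ or $3$ respectively. The stabiliser $N\cong O(2)$ of its axis satisfies $N\cap\Lambda=K$. The orbit $Nv_0$ thus consists of two circles, and it is open in the one-dimensional manifold $X^K$.

Let $N$ act on $\Omega=\mathbb R\times\mathbb C$ by $(a,b)\mapsto(a,e^{im\theta}b)$ and $(a,b)\mapsto(-a,\bar b)$. Lemma 1 gives $N$-equivariant polynomials $\psi:\Omega\to V^K$ and $\eta:V\to\Omega$ that restrict to inverse bijections between $\{\pm1\}\times S^1$ and $Nv_0$. Near the two circles,

$$\eta\circ\mathcal D\circ\psi=(\pm1,\zeta_\pm),\qquad|\zeta_\pm|=1,\qquad\zeta_\pm(a,e^{i\theta}b)=e^{i\theta}\zeta_\pm(a,b).$$

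If $\zeta_\pm$ were rational, it would equal $b\,\rho(a,s)$ with $s=|b|^2$ and $\rho\in\mathbb C(a,s)$. Then $s\rho\bar\rho=1$, which is impossible because the left side has odd order at $s=0$.

Choose $\beta\in\mathbb C$ so that neither $\operatorname{Re}(\beta\zeta_\pm)$ is rational. The two functions $\pm\alpha+\operatorname{Re}(\beta\zeta_\pm)$ have minimal polynomials of degree at least 2 over $\mathbb R(\Omega)$. These polynomials are distinct for all but at most one real $\alpha$. Both divide the polynomial of Lemma 2(b) for $h=\alpha\eta_1+\operatorname{Re}(\beta\eta_2)$, so $d\ge4$.

**No symmetry.** Represent a rotation by its first two columns, so that $V$ consists of pairs $(v_1,v_2)$. Let $v_2'$ be the component of $v_2$ orthogonal to $v_1$. Put $a=\|v_1\|^2$, $b=\|v_2'\|^2$ and $c=v_1^\top v_2$. The invariant rational functions form the purely transcendental field $F_0=\mathbb R(a,b,c)$. Viewing $\mathcal D(v)$ as a rotation matrix, define

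$$Y=\mathcal D(v)^\top\,(v_1,\ v_2',\ v_1\times v_2'),\qquad\text{so that}\quad Y^\top Y=\operatorname{diag}(a,b,ab).$$

The entries of $Y$ are invariant. The minimal polynomial of an invariant function over $\mathbb R(V)$ has invariant coefficients, by uniqueness. Hence $E=F_0(Y)$ satisfies $[E:F_0]\le d$. Over $E$, the diagonal quadratic form

$$q=\langle1,1,1,-a,-b,-ab\rangle$$

is hyperbolic.

Over $F_0$ it is anisotropic. Indeed, consider a polynomial relation $x_1^2+x_2^2+x_3^2=ay_1^2+by_2^2+aby_3^2$. The leading monomials of the left side and of the three terms on the right have different exponent parities in $(a,b)$. All of them must therefore vanish.

We use two results from Lam (2005, Chapter VII, §§2–3). By Springer's theorem, an anisotropic form remains anisotropic over an extension of odd degree. An anisotropic form that becomes hyperbolic over a quadratic extension $F_0(\sqrt e)$ is isometric to $\langle1,-e\rangle\otimes q'$ for some form $q'$. The first result excludes $[E:F_0]\in\{1,3\}$. In the second, $q'$ has dimension 3, so $\det q=-e$ modulo squares. Since $\det q=-a^2b^2$, the element $e$ would be a square. Hence $d\ge[E:F_0]\ge4$. □
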